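\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\Delta}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{oss}[thm]{Remark}

\title{A short proof of consensus and flocking\\
with small transmission and reaction delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continelli, Haskovec and Pignotti proved exponential consensus in the
Hegselmann--Krause model, and flocking in the Cucker--Smale model, when a
transmission delay and a reaction delay act together. The influence function is
positive, continuous, nonincreasing and bounded by one, and the constant delays
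obey a smallness condition involving this function and the initial data.
We derive both theorems, under weaker smallness conditions, from one elementary
lemma. It compares the distance between two agents, taken at two different
times, with a decaying exponential. The proof needs no Lyapunov--Krasovskii
functional, no delay differential inequality for the diameter, and no recursion
over the initial time intervals.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Let $N\geq2$ agents, labeled by $[N]:=\{1,\dots,N\}$, hold opinions
$x_i(t)\in\RR^d$. Suppose that an opinion needs the time $\tau-\sigma$ to reach
the other agents, and that each agent reacts to what it knows after a further
time $\sigma$, where $0\leq\sigma\leq\tau$. The corresponding version of the
Hegselmann--Krause model \cite{HK}, studied by Continelli, Haskovec and
Pignotti in \cite{CHP}, is
\begin{equation}\label{HK}
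  \dot x_i(t)=\sum_{j:j\neq i}a_{ij}(t)\bigl(x_j(t-\tau)-x_i(t-\sigma)\bigr)
  \qquad\text{for } t>0,\ i\in[N],
\end{equation}
with communication rates
\begin{equation}\label{rates}
  a_{ij}(t):=\frac1{N-1}\,\psi\bigl(|x_j(t-\tau)-x_i(t-\sigma)|\bigr)
\end{equation}
and initial data
\begin{equation}\label{IC}
  x_i=x_i^0\quad\text{on }[-\tau,0],\qquad x_i^0\in C([-\tau,0],\RR^d).
\end{equation}
As in \cite{CHP}, the influence function $\psi:[0,\infty)\to(0,1]$ is always
assumed continuous and nonincreasing. For $\sigma>0$ the method of steps
produces a unique global solution. Uniqueness plays no role below, and all
statements apply to any global solution.

For continuous trajectories $u_i:[-\tau,\infty)\to\RR^d$, $i\in[N]$, we write
\[
  d_u(t):=\max_{i,j\in[N]}|u_i(t)-u_j(t)|,\qquad
  \DD_u^0:=\max_{i,j\in[N]}\ \max_{s,t\in[-\tau,0]}|u_i(s)-u_j(t)|.
\]

\begin{defn}
A solution of \eqref{HK}--\eqref{IC} reaches \emph{asymptotic consensus} if
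$d_x(t)\to0$ as $t\to\infty$.
\end{defn}

The results are expressed through two constants, defined for $C\geq0$ by
\begin{equation}\label{constants}
  \lambda_C:=C+2(\tau+\sigma)e^{2C\tau},\qquad \mu_C:=e^{-2C\tau}-3\tau .
\end{equation}

\begin{thm}\label{thm:consensus}
Let $0\leq\sigma\leq\tau<1/3$ and suppose that
\begin{equation}\label{cond:HK}
  2(\tau+\sigma)<\psi\left(\frac{\DD_x^0}{1-3\tau}\right).
\end{equation}
Then every solution of \eqref{HK}--\eqref{IC} reaches asymptotic consensus
exponentially fast. More precisely, all sufficiently small $C>0$ satisfy
$\mu_C>0$ and $\lambda_C<\psi(\DD_x^0/\mu_C)$, and for every $C>0$ with these
two properties
\[
  d_x(t)\leq\frac{\DD_x^0}{\mu_C}\,e^{-Ct}\qquad\text{for } t\geq0.
\]
\end{thm}

The second model of \cite{CHP} is of Cucker--Smale type \cite{CS}. Now $x_i$ is
a position, $v_i$ is a velocity, and
\begin{equation}\label{CS}
  \dot x_i(t)=v_i(t),\qquad
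  \dot v_i(t)=\sum_{j:j\neq i}a_{ij}(t)\bigl(v_j(t-\tau)-v_i(t-\sigma)\bigr)
  \qquad\text{for } t>0,\ i\in[N],
\end{equation}
with the rates \eqref{rates}. The initial data are
\begin{equation}\label{CS:IC}
  (x_i,v_i)=(x_i^0,v_i^0)\quad\text{on }[-\tau,0],\qquad
  x_i^0\in C^1([-\tau,0],\RR^d),\quad v_i^0=\dot x_i^0 .
\end{equation}

\begin{defn}
A solution of \eqref{CS}--\eqref{CS:IC} exhibits \emph{asymptotic flocking} if
$d_x$ is bounded on $[0,\infty)$ and $d_v(t)\to0$ as $t\to\infty$.
\end{defn}

\begin{thm}\label{thm:flocking}
Let $0\leq\sigma\leq\tau$ and suppose that some $C>0$ satisfies $\mu_C>0$ and
\begin{equation}\label{cond:CS}
  \lambda_C<\psi\left(\DD_x^0+\frac{\DD_v^0}{C\mu_C}\right).
\end{equation}
Then every solution of \eqref{CS}--\eqref{CS:IC} exhibits asymptotic flocking,
with
\[
  d_v(t)\leq\frac{\DD_v^0}{\mu_C}\,e^{-Ct},\qquad
  d_x(t)\leq\DD_x^0+\frac{\DD_v^0}{C\mu_C}\qquad\text{for } t\geq0.
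\]
\end{thm}

These theorems contain the two main results of \cite{CHP}. To state the latter,
let $\sigma>0$ and $\beta>0$, and put $K:=\lceil2\tau/\sigma\rceil$,
$p:=1+\sigma$, $q:=\sqrt{\sigma(1+\sigma)}$,
\begin{gather*}
  Z_\sigma^k:=\frac{(p+q)^{k+1}-(p-q)^{k+1}}{2q},\qquad
  \mathcal W_\sigma^K:=Z_\sigma^K-p\bigl(Z_\sigma^{K-1}+1\bigr),\\
  \mathcal Z_\sigma^K:=Z_\sigma^K
     +Z_\sigma^{K-1}\beta\bigl(1-(1+2\tau)e^{-2\tau}\bigr).
\end{gather*}

\begin{cor}[{\cite[Theorems 1.1 and 1.2]{CHP}}]\label{cor:CHP}
Let $0<\sigma\leq\tau$, and let $\beta>0$ satisfy
\begin{equation}\label{old:beta}
  4\tau\leq\beta\bigl(2e^{-2\tau}-1\bigr).
\end{equation}
\begin{enumerate}
\item[\textup{(i)}] If
\begin{equation}\label{old:HK}
  4\tau+\beta(1-e^{-2\tau})
  <\psi\Bigl(\bigl(1+\tau-\sigma+\beta^{-1}e^{2\tau}\bigr)
     \mathcal Z_\sigma^K\DD_x^0\Bigr),
\end{equation}
then the solution of \eqref{HK}--\eqref{IC} reaches asymptotic consensus
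exponentially fast.
\item[\textup{(ii)}] If $C>0$ and
\begin{equation}\label{old:CS}
\begin{split}
  &e^{C\tau}\bigl(4\tau e^{C\tau}+\beta(1-e^{-2\tau})\bigr)+C\\
  &\quad\leq\psi\Bigl(\DD_x^0+\mathcal W_\sigma^K\DD_v^0
   +\frac{e^{C\tau}}{C}\bigl(1+\beta^{-1}e^{2\tau+C\sigma}
   +e^{C\tau}(\tau-\sigma)\bigr)\mathcal Z_\sigma^K\DD_v^0\Bigr),
\end{split}
\end{equation}
then the solution of \eqref{CS}--\eqref{CS:IC} exhibits asymptotic flocking,
and $d_v$ decays exponentially with rate $C$.
\end{enumerate}
\end{cor}

The statements in \cite{CHP} formally admit $\sigma=0$, where the formula for
$K$ has no meaning; Remark~\ref{rem:zero} covers this endpoint. Note that
$\mathcal Z_\sigma^K\to\infty$ as $\sigma/\tau\to0$, whereas \eqref{cond:HK}
and \eqref{cond:CS} only become easier to satisfy when $\sigma$ decreases. For
$\psi\equiv1$, conditions \eqref{old:beta}--\eqref{old:HK} restrict $\tau$ to
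values below approximately $0.157$, while Theorem~\ref{thm:consensus} covers
all $0\leq\sigma\leq\tau<1/4$.

The proof in \cite{CHP} derives an integro-differential inequality for the
diameter and closes it with a Lyapunov--Krasovskii functional. The functional
is bounded on $[0,2\tau]$ by solving a recurrence, and then a Halanay-type
lemma is applied inside a continuity argument, separately for each model. The
functional is needed there because, for $\sigma\neq\tau$, the right-hand side
of \eqref{HK} contains differences of opinions at two \emph{different} times,
which the diameter does not control. We estimate such two-time differences from
the outset. A single exponential bound on them controls the diameter, the
speeds and the communication rates. It propagates itself, as one sees by
shifting both times simultaneously at a first point of contact.

Several ingredients come from earlier work. For an extremal pair of agents,
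splitting the interaction into an undelayed dissipative part and a delay error
is the method of Haskovec \cite[Lemma~1]{H22} for $\sigma=\tau$, where the
threshold $1/4$ already appears, and of \cite[Lemma~3.2]{CHP}. Diameters over
time windows of length $\tau$ were used for $\sigma=0$ by Rodriguez Cartabia
\cite{RC} and by Continelli and Pignotti \cite{CP}. These two papers need no
smallness of $\tau$, but rely on a convex hull invariance that fails for
$\sigma>0$. Arguing at a first contact with an exponential is classical and
underlies Halanay's inequality \cite{Halanay}; see Choi and Li \cite{CL} for a
continuity argument with exponential bounds in delayed flocking without
reaction delay. Passing from velocities to positions as in \eqref{positions}
below follows \cite[Lemmas~4.4 and~4.5]{CHP}. Our contribution is to run the
contact argument directly on the two-time distances. No result of these papers
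is used in the proofs.

Section~\ref{sec:consensus} contains the key lemma and the proof of
Theorem~\ref{thm:consensus}. Section~\ref{sec:flocking} deduces
Theorem~\ref{thm:flocking} from the same lemma, and Section~\ref{sec:cor}
compares the constants to obtain Corollary~\ref{cor:CHP}.

\section{Asymptotic consensus in system
\texorpdfstring{\eqref{HK}--\eqref{IC}}{(1.1)--(1.3)}}\label{sec:consensus}

\subsection{Auxiliary result}

Both the opinions in \eqref{HK} and the velocities in \eqref{CS} are continuous
on $[-\tau,\infty)$, are of class $C^1$ on $(0,\infty)$, and solve there a
system of the form
\begin{equation}\label{eq:u}
  \dot u_i(t)=\sum_{j:j\neq i}a_{ij}(t)\,w_{ij}(t),\qquad
  w_{ij}(t):=u_j(t-\tau)-u_i(t-\sigma),\qquad
  0\leq a_{ij}(t)\leq\frac1{N-1}.
\end{equation}
We call a pair of times $(s,t)$ \emph{admissible} if
$-\tau\leq s\leq t\leq s+\tau$.

\begin{lem}\label{lem:key}
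Let $\{u_i\}_{i\in[N]}$ be a solution of \eqref{eq:u} with the above
regularity, and let $C,M,\eta>0$ satisfy $\DD_u^0<\mu_CM$ and
$\lambda_C<\eta$. Suppose that, for every $t>0$,
\begin{equation}\label{implication}
  \max_{i,j\in[N]}|w_{ij}(r)|\leq Me^{-Cr}\ \text{ for all } r\in[0,t]
  \quad\Longrightarrow\quad
  \min_{i\neq j}a_{ij}(t)\geq\frac{\eta}{N-1}.
\end{equation}
Then, for all admissible $(s,t)$ and all $i,k\in[N]$,
\begin{equation}\label{barrier}
  |u_i(t)-u_k(s)|<h(s):=Me^{-C(s+\tau)}.
\end{equation}
In particular, $d_u(t)\leq Me^{-Ct}$ for $t\geq0$.
\end{lem}

\begin{proof}
The assumption $\DD_u^0<\mu_CM$ says that
\begin{equation}\label{start}
  \DD_u^0+3\tau M<h(\tau).
\end{equation}
Suppose that \eqref{barrier} fails. By compactness, we can fix $i,k$ and an
admissible pair $(s,t)$ violating it with $t$ minimal. Since $h$ decreases,
\eqref{start} gives $t>0$. We claim that
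\begin{equation}\label{weak}
  |u_l(t')-u_j(s')|\leq h(s')\qquad
  \text{for all } j,l\in[N]\text{ and admissible }(s',t')\text{ with } t'\leq t.
\end{equation}
For $t'<t$ this holds by minimality. For $t'=t$ it follows by continuity,
because $(s'-\varepsilon,t-\varepsilon)$ is admissible for small
$\varepsilon>0$. In particular, $|u_i(t)-u_k(s)|=h(s)=:H$.

Applied to the pairs $(r-\tau,r-\sigma)$, inequality \eqref{weak} gives
$|w_{lj}(r)|\leq Me^{-Cr}$ for $r\in[0,t]$. Hence, by \eqref{eq:u} and
\eqref{implication},
\begin{equation}\label{speed}
  |\dot u_l(r)|\leq Me^{-Cr}\quad\text{and}\quad
  a_{lj}(r)\geq\frac{\eta}{N-1}\qquad\text{for } r\in(0,t],\ j\neq l .
\end{equation}

\emph{Case $s\leq\tau$.} Then $t\leq2\tau$, and all speeds on $(0,t]$ are at
most $M$. Thus $u_i(t)$ lies within $2\tau M$ of $u_i(0)$, and $u_k(s)$ lies
within $\tau M$ of $u_k(\min\{s,0\})$. With \eqref{start} we get
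$H\leq\DD_u^0+3\tau M<h(\tau)\leq H$, a contradiction.

\emph{Case $s>\tau$.} Consider the unit vector $\xi:=(u_i(t)-u_k(s))/H$. By
\eqref{weak}, the function
$r\mapsto\langle\xi,u_i(t+r)-u_k(s+r)\rangle-h(s+r)$ is nonpositive for small
$r<0$, and it vanishes at $r=0$. Its derivative at $0$ is therefore
nonnegative, that is,
\begin{equation}\label{contact}
  \langle\xi,\dot u_i(t)-\dot u_k(s)\rangle\geq-CH.
\end{equation}
Put $\theta_j:=\langle\xi,u_j(s)-u_k(s)\rangle$, so that $\theta_k=0$ and
$H-\theta_j=\langle\xi,u_i(t)-u_j(s)\rangle$. By \eqref{weak} for the pairs
$(s,s)$ and $(s,t)$, both $\theta_j$ and $H-\theta_j$ are at most $H$. Hence
$0\leq\theta_j\leq H$.

By \eqref{speed}, all speeds on $[s-\tau,t]$ are at most
$Me^{-C(s-\tau)}=e^{2C\tau}H$. Since $s-\tau\leq t-\tau\leq s$, it follows that
\[
  \bigl|w_{ij}(t)-(u_j(s)-u_i(t))\bigr|\leq E,\qquad
  \bigl|w_{kj}(s)-(u_j(s)-u_k(s))\bigr|\leq E,
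\]
where $E:=(\tau+\sigma)e^{2C\tau}H$. We insert this into \eqref{eq:u}, where
the rates of each agent sum to at most one, and then use the lower bound in
\eqref{speed}:
\begin{align*}
  \langle\xi,\dot u_i(t)-\dot u_k(s)\rangle
  &\leq2E-\sum_{j:j\neq i}a_{ij}(t)(H-\theta_j)
         -\sum_{j:j\neq k}a_{kj}(s)\,\theta_j\\
  &\leq2E-\frac{\eta}{N-1}\bigl((N-1)H+\theta_i-\theta_k\bigr)
   \;\leq\;2E-\eta H .
\end{align*}
As $2E-\eta H=(\lambda_C-\eta-C)H<-CH$, this contradicts \eqref{contact}.
(Neither case requires $i\neq k$.)
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consensus}}

\begin{proof}
The hypotheses say that $\mu_C>0$ and $\lambda_C<\psi(\DD_x^0/\mu_C)$ hold at
$C=0$. By continuity they hold for small $C>0$. Fix any $C>0$ for which they
hold, and take $M>\DD_x^0/\mu_C$ so close to $\DD_x^0/\mu_C$ that
$\lambda_C<\eta:=\psi(M)$. For $u=x$ we have
$a_{ij}=\psi(|w_{ij}|)/(N-1)$, so \eqref{implication} holds because $\psi$ is
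nonincreasing. Lemma~\ref{lem:key} gives $d_x(t)\leq Me^{-Ct}$, and we let $M$
decrease to $\DD_x^0/\mu_C$.
\end{proof}

\section{Asymptotic flocking in system
\texorpdfstring{\eqref{CS}--\eqref{CS:IC}}{(1.6)--(1.7)}}\label{sec:flocking}

\begin{proof}[Proof of Theorem~\ref{thm:flocking}]
By \eqref{cond:CS}, we can take $M>\DD_v^0/\mu_C$ so close to $\DD_v^0/\mu_C$
that $\lambda_C<\eta:=\psi(\DD_x^0+M/C)$. Let $u=v$. Since $\dot x_i=v_i$ on
all of $[-\tau,\infty)$, the premise of \eqref{implication} yields
\begin{equation}\label{positions}
  |x_j(t-\tau)-x_i(t-\sigma)|
  \leq|x_j(-\tau)-x_i(-\sigma)|+\int_0^t|w_{ij}(r)|\,\dd r
  \leq\DD_x^0+\frac MC ,
\end{equation}
and hence $a_{ij}(t)\geq\eta/(N-1)$. So Lemma~\ref{lem:key} applies and gives
\[
  d_v(t)\leq Me^{-Ct},\qquad
  d_x(t)\leq d_x(0)+\int_0^td_v(r)\,\dd r\leq\DD_x^0+\frac MC .
\]
It remains to let $M$ decrease to $\DD_v^0/\mu_C$.
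\end{proof}

\section{Proof of Corollary~\ref{cor:CHP}}\label{sec:cor}

\begin{proof}
We have $Z_\sigma^0=1$ and, by the binomial theorem,
\[
  Z_\sigma^k-pZ_\sigma^{k-1}=\tfrac12\bigl((p+q)^k+(p-q)^k\bigr)
  \geq p^k\geq p\geq1\qquad\text{for } k\geq1 .
\]
Thus $\mathcal W_\sigma^K\geq0$ and
$\mathcal Z_\sigma^K\geq Z_\sigma^K\geq K+1\geq3$. Set $C:=0$ in case (i).
Since $0<\sigma\leq\tau$, the left-hand sides of \eqref{old:HK} and
\eqref{old:CS} are strictly larger than $\lambda_C$. By monotonicity of $\psi$,
\begin{equation}\label{three}
  \lambda_0<\psi(3\DD_x^0)\quad\text{in case (i)},\qquad
  \lambda_C<\psi\bigl(\DD_x^0+3\DD_v^0/C\bigr)\quad\text{in case (ii)}.
\end{equation}
Theorems~\ref{thm:consensus} and~\ref{thm:flocking} therefore apply once we
know that $\mu_C\geq1/3$. In both cases, $\psi\leq1$ and \eqref{old:beta} give
$e^{2\tau}<2$ and
\[
  1\geq C+4\tau+\beta(1-e^{-2\tau})\geq C+\frac{4\tau}{2-e^{2\tau}} .
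\]
Hence $4\tau\leq2-e^{2\tau}\leq1-2\tau$, so $\tau\leq1/6$. Moreover,
$2C\tau\leq2\tau(1-4\tau)\leq1/8$. Consequently,
$\mu_C\geq1-2C\tau-3\tau\geq3/8>1/3$.
\end{proof}

\begin{oss}\label{rem:zero}
The endpoint $\sigma=0$ is covered as well. If $\tau>0$, the natural reading of
\eqref{old:HK} and \eqref{old:CS} is $K=\infty$, with $\inf\psi$ on the
right-hand sides. Then \eqref{three} still holds and the rest of the proof is
unchanged. If $\tau=0$, condition \eqref{cond:HK} is always true. For flocking,
the discussion of this case in \cite{CHP} takes $\mathcal Z_\sigma^K=1$ and
$\mathcal W_\sigma^K=0$, so that \eqref{old:CS} becomes
$C\leq\psi(\DD_x^0+(1+\beta^{-1})\DD_v^0/C)$. Then \eqref{cond:CS} holds for
every $C'<C$ close enough to $C$. Theorem~\ref{thm:flocking} gives flocking
with $d_v(t)\leq\DD_v^0e^{-C't}$, and letting $C'\to C$ gives the rate $C$.
\end{oss}

\end{document}
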